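\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\reals}{\mathbb R}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\env}{\underline{\rho}}
\newcommand{\one}{\mathbf 1}

\title{\bf What a Time-Consistent Risk Constraint\\ Guarantees About the Total Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine what a dynamic, time-consistent risk constraint implies about the distribution of the total cost. We consider finite Markov decision processes in which the constraint composes one law-invariant coherent risk measure $\rho$ over the stages, and we seek guarantees that hold for every model and every finite horizon. These are governed by the \emph{static envelope} of $\rho$, the infimum of the nested risk over all processes with a given total-cost distribution. First, we show that the envelope gives the sharp lower bound on the optimal cost by a static problem, and we represent it by expected-loss inequalities. Second, we prove that a law-invariant convex risk measure $\sigma$ is always bounded by the nested risk if and only if an expectile lies between $\sigma$ and $\rho$. In particular, only expectiles (including the mean and the worst case) are bounded by their own compositions. Third, and mainly, we solve the problem for conditional value at risk (CVaR) and its mixtures with the mean. For CVaR, the envelope of an $n$-point distribution is the output of at most $n-1$ closed-form steps; for the mixtures, it is the value of an $n$-variable quasiconvex program built from the same recursion. As one consequence, for nonnegative costs the static CVaR at tail level $\alpha$ is at most $2-\alpha$ times its nested counterpart, and this constant is optimal.
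\end{abstract}

\section{Introduction}
Risk requirements in engineering and finance usually concern the final outcome of a process: a mission may fail only with small probability, or the average of the worst $5\%$ of yearly losses must stay within a budget. Requirements of this kind are \emph{static}, in that they involve only the distribution of the total cost. The constraints that fit dynamic programming are instead \emph{nested}: a one-step risk measure is applied backward in time, which makes the assessment time-consistent \cite{rus,fan}. Chow and Pavone \cite{cp} showed that a control problem with such a constraint obeys a Bellman equation once the risk threshold is added to the state. They left open how this problem relates to the one with a static constraint, in particular in terms of optimal costs. For a designer the question is concrete: if a policy has nested risk at most $r$, what is known about its total cost?

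The difficulty is that nested risk depends on when information arrives. Among law-invariant coherent measures, only the mean and the worst case agree with their own compositions \cite{ks,shapiro}; in general a composition is a function of the adapted law of the process \cite{bps}. Iancu, Petrik and Subramanian \cite{ips} compare static and nested measures on a fixed scenario tree. They give conditions for one to dominate the other, and show that testing domination and computing the best factor are NP-hard in general. Bounds on nested measures by static ones, especially for CVaR, are derived in \cite{xs,ps}. To our knowledge, the infimum of the nested CVaR compatible with a general distribution has not been identified, nor have the pairs of measures for which domination holds on all trees.

This paper answers both questions for finite models with a fixed law-invariant coherent one-step measure $\rho$. It makes three contributions. First, we introduce the static envelope $\env$, show that it yields the sharp comparison of optimal costs (Theorem~\ref{thm:cost}), and give its dual representation (Theorem~\ref{thm:dual}). Second, we show that the largest law-invariant convex risk measure below $\env$ is an expectile (Theorem~\ref{thm:exp}). Thus all convex guarantees of a nested constraint depend on $\rho$ through a single number. Moreover, the cheapest one-step measure that enforces a given convex requirement is always an expectile. Third, we compute the envelope of every finitely supported distribution for CVaR (Theorem~\ref{thm:pure}) and for the mean--CVaR mixtures used in multistage planning \cite{pdm} (Theorem~\ref{thm:mix}). We also construct $N$-stage processes that come within $O(1/N)$ of it. Throughout, ``sharp'' refers to the worst case over models; a particular model may satisfy better bounds.

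Several ingredients have precedents in other fields. Our certificates are the excessive functions of Dubins and Savage \cite{ds}. For two-point distributions, the CVaR formula is their solution of the casino that takes a cut, and expectiles correspond to their income-tax casino \cite[Ch.~9]{ds}. Theorem~\ref{thm:dual} also parallels the link between a preference for one-shot resolution of uncertainty and cautious expected utility \cite{dil,cdo}. Expectiles have been characterized before through convex level sets and elicitability \cite{weber,ziegel}; here they arise from a one-sided inequality between two different measures.

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:ps} states the problem. Section~\ref{sec:env} treats general coherent measures, and Section~\ref{sec:cvar} solves the mean--CVaR case. Section~\ref{sec:dis} derives bounds for nonnegative costs and works out examples. Section~\ref{sec:conc} lists what remains open.

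\section{Preliminaries}\label{sec:prelim}
In this section we fix notation for decision processes and risk measures. We write $x_\pm=\max(\pm x,0)$, and $\Delta_v$ for the point mass at $v$.

\subsection{Markov Decision Processes}
An \emph{instance} consists of a Markov decision process with finitely many states and controls, an initial state, a horizon $N$, stage costs $c$ and $d$, and a terminal cost $d_N$. As in \cite{cp}, policies $\pi$ are deterministic and may depend on the history. The objective and the total constraint cost are
\[
J^\pi=\E\sum_{k=0}^{N-1}c(x_k,u_k),\qquad D^\pi=\sum_{k=0}^{N-1}d(x_k,u_k)+d_N(x_N).
\]

\subsection{Static and Nested Risk Measures}
A \emph{convex risk measure} $\sigma$ is a monotone, convex, law-invariant functional on the bounded random variables of an atomless probability space, with $\sigma(0)=0$ and $\sigma(X+t)=\sigma(X)+t$ for $t\in\reals$. It is \emph{coherent} if it is also positively homogeneous. We evaluate and compare risk measures only on variables with finitely many values, and we identify such a variable with its law when convenient. We use one standard fact \cite{fs,jst}:
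\begin{equation}\label{eq:icx}
\E(X-t)_+\le\E(Y-t)_+\ \text{ for all }t\in\reals\quad\Longrightarrow\quad\sigma(X)\le\sigma(Y).
\end{equation}
In particular, $\E X\le\sigma(X)\le\max X$.

\begin{example}[Mean--CVaR]
For $a,b\in[0,1)$, let
\begin{equation}\label{eq:ab}
\rho_{a,b}(X)=\min_{t}\bigl\{t+a^{-1}\E(X-t)_+-b\,\E(X-t)_-\bigr\},
\end{equation}
where for $a=0$ the middle term is dropped and $t\ge\max X$ is required. Then $\rho_{\alpha,0}=\cvar_\alpha$ is the average of the worst fraction $\alpha$ of outcomes \cite{ru}, and $\rho_{0,b}=b\,\E+(1-b)\max$. For $\lambda,\alpha\in(0,1)$, the mixture $(1-\lambda)\E+\lambda\cvar_\alpha$ equals $\rho_{a,b}$ with $b=1-\lambda$ and $1/a=1-\lambda+\lambda/\alpha$.
\end{example}

\begin{example}[Expectiles]
For $K\in[1,\infty)$, let $\ell_K(x)=Kx_+-x_-$. The expectile $e_K(X)$ is the unique $t$ with $\E\ell_K(X-t)=0$. We set $e_\infty=\max$. These measures are coherent \cite{bkmr}, they increase continuously with $K$, and $e_1=\E$.
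\end{example}

From now on $\rho$ is a coherent risk measure. A \emph{tree} is a finite scenario tree with positive branch probabilities and a real number at each leaf. Its \emph{law} is the law of the leaf value. Its \emph{nested risk} is the value obtained at the root when each internal node is assigned $\rho$ of the random value of its child. Short branches can be padded with deterministic steps, which changes neither quantity.

By translation invariance, the Markov dynamic risk $R^\pi$ of \cite{cp} with one-step measure $\rho$ is the nested risk of the history tree of $\pi$ with leaf values $D^\pi$. Conversely, every tree of depth $N$ is an uncontrolled instance with horizon $N$, whose states are the nodes.

\section{Problem Statement}\label{sec:ps}
For an instance, a threshold $r$, and a functional $\sigma$ of the law, define
\[
V(r)=\min\{J^\pi:R^\pi\le r\},\qquad W_\sigma(r)=\min\{J^\pi:\sigma(D^\pi)\le r\},
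\]
with $\min\emptyset=\infty$. The first is the problem of \cite{cp}, and the second is its static counterpart. We say that $\rho$ \emph{enforces} $\sigma$ if $\sigma(D^\pi)\le R^\pi$ for every instance and every policy.

\begin{definition}[Static envelope]
Let $\rho^{(N)}(\mu)$ be the infimum of the nested risk over trees of depth $N$ with law $\mu$. The static envelope of $\rho$ is $\env(\mu)=\inf_N\rho^{(N)}(\mu)$.
\end{definition}

By the correspondence between trees and instances, $\rho$ enforces $\sigma$ if and only if $\sigma\le\env$, and if and only if $W_\sigma\le V$ in every instance. We therefore study the following question.
\begin{quote}
{\bf Problem $\mathcal{ENV}$.} Given $\rho$, compute $\env$ and find all convex risk measures that $\rho$ enforces.
\end{quote}

\section{The Static Envelope of a Time-Consistent Risk Measure}\label{sec:env}
In this section we relate the envelope to optimal costs, derive its dual form, and find its largest convex minorant.

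\subsection{Attainable laws and optimal costs}
Fix points $v_1<\dots<v_n$ and let $I=[v_1,v_n]$. For $x\ge v_1$, let $C_x=C_x(\rho)$ be the set of laws on these points that are realized by a tree with nested risk at most $x$. It contains $\Delta_{v_1}$. We write $\nu'\preceq\nu$ for first-order stochastic dominance, meaning that a kernel that only moves mass downward carries $\nu$ to $\nu'$. Let $\nu^\delta=(1-\delta)\nu+\delta\Delta_{v_n}$.

\begin{lemma}[Attainable laws]\label{lem:C}
The following statements hold.
\begin{enumerate}
\item[(a)] $C_x$ is convex.
\item[(b)] If $\nu\in C_x$ and $\nu'\preceq\nu$ is a law on the same points, then $\nu'\in C_x$.
\item[(c)] Let $\rho\ne\max$ and $\varepsilon>0$. For all sufficiently small $\delta>0$, every $x\in I$ and $\nu\in C_x$ satisfy $\nu^\delta\in C_{x+\varepsilon}$.
\item[(d)] If $\nu_k\to\mu$, $\mu(\{v_1\})>0$ and $\delta\in(0,1)$, then $\mu\preceq\nu_k^\delta$ for large $k$.
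\end{enumerate}
\end{lemma}
\begin{proof}
For (a), choose between two trees at a new root; both children have value at most $x$. For (b), append the downward kernel as a last stage.

For (c), let $g(\theta)$ be the risk of a Bernoulli variable with mean $\theta$. If $g=1$ on $(0,1)$, monotonicity gives $\rho=\max$. So $g(\theta)<1$ for some $\theta\in(0,1)$. Toss a coin with success probability $\theta$ up to $k$ times. At the first failure run a tree for $\nu$, and after $k$ successes output $v_n$. The law is $\nu^\delta$ with $\delta=\theta^k$, and the nested risk is at most $x+g(\theta)^k(v_n-v_1)$. Take $k$ large, and use (b) for smaller $\delta$.

For (d), the distribution functions satisfy $(1-\delta)F_{\nu_k}(v_i)\le F_\mu(v_i)$ for all $i<n$ and large $k$, since $F_\mu(v_i)>0$.
\end{proof}

Call two instances \emph{statically equivalent} if they have the same set of pairs $(J^\pi,\text{law of }D^\pi)$. No static formulation distinguishes between them.

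\begin{theorem}[Range of the optimal cost]\label{thm:cost}
In every instance, $W_{\env}(r)\le V(r)\le W_{\max}(r)$. If $r$ is not one of the finitely many numbers $\env(D^\pi)$, some statically equivalent instance attains the lower bound at $r$. If $\rho\neq\E$, then for every $r$ some statically equivalent instance attains the upper bound at $r$.
\end{theorem}
\begin{proof}
The inequalities follow from $\env(D^\pi)\le R^\pi\le\max D^\pi$. To build an equivalent instance, give the initial state one control for each pair $(J,\mu)$. This control costs $J$ and leads to an uncontrolled tree with law $\mu$, which we are free to choose. For the lower bound, choose a tree with nested risk at most $r$ whenever $\env(\mu)<r$.

For the upper bound it suffices to realize any $\mu$ with nested risk arbitrarily close to its maximum. We have $q:=g(1/2)>1/2$. Otherwise every symmetric two-point variable would have zero risk, and \eqref{eq:icx} would give $\rho=\E$. On a fair coin, $\rho$ is at least the expectation in which heads has probability $q$. Toss $k$ fair coins, and let $E$ be the event that the fraction of heads exceeds $(q+1/2)/2$. As $k\to\infty$, its probability tends to $0$ for fair coins and to $1$ for $q$-coins. For large $k$ we can output the maximum of $\mu$ on $E$ and use one more stage off $E$ to make the law equal to $\mu$. The nested risk then tends to that maximum.
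\end{proof}

\subsection{Expected-loss certificates}
\begin{definition}[Certificate]
A nondecreasing function $\ell:I\to\reals$ is a certificate for $\rho$ if $\E\ell(X)\le\ell(\rho(X))$ for every $X$ with finitely many values in $I$.
\end{definition}
If a tree has leaf value $Z\in I$ and nested risk $R$, backward induction gives
\begin{equation}\label{eq:cert}
\E\ell(Z)\le\ell(R)\qquad\text{for every certificate }\ell.
\end{equation}
For $f\in\reals^n$, write $\langle f,\nu\rangle=\sum_if_i\nu(\{v_i\})$ and define
\begin{equation}\label{eq:U}
U_f(x)=\sup_{\nu\in C_x}\langle f,\nu\rangle,\qquad x\in I.
\end{equation}
This function is nondecreasing, and $U_f(v_i)\ge f_i$. It is also a certificate. Indeed, draw $X$ and then run a tree with nested risk at most $X$ that nearly attains $U_f(X)$. The combined tree has nested risk at most $\rho(X)$.

\begin{theorem}[Dual representation]\label{thm:dual}
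If $Z$ has support $\{v_1,\dots,v_n\}$, then
\[
\env(Z)=\inf\{r\in I:\ \E\ell(Z)\le\ell(r)\text{ for every certificate }\ell\}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:cert}, the nested risk of any tree for $Z$ belongs to the set on the right. Conversely, let $r\in I$ with $r<\env(Z)$. The law $\mu$ of $Z$ is not in the closure of $C_r$. This is clear if $\rho=\max$. If $\rho\neq\max$, membership in the closure would give $\mu\in C_{r+\varepsilon}$ for every $\varepsilon>0$, by Lemma~\ref{lem:C}(b)--(d). Since $C_r$ is convex, there is an $f$ with $\langle f,\mu\rangle>U_f(r)$. Hence $\E U_f(Z)>U_f(r)$.
\end{proof}

\subsection{Convex guarantees}
Define the \emph{gain--loss index} of $\rho$ by
\[
K(\rho)=\inf\Bigl\{\frac{\E X_-}{\E X_+}:\ \rho(X)\le0,\ \E X_+>0\Bigr\}\in[1,\infty].
\]
Equivalently, $K(\rho)$ is the largest $K$ with $e_K\le\rho$. It is infinite only for $\rho=\max$.

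\begin{theorem}[Enforced convex risk measures]\label{thm:exp}
Let $K=K(\rho)$. For a convex risk measure $\sigma$, the following are equivalent: (i) $\rho$ enforces $\sigma$; (ii) $\sigma\le\rho^{(2)}$; (iii) $\sigma\le e_K$.
\end{theorem}
\begin{proof}
All three statements hold if $\rho=\max$, so let $K<\infty$. Clearly (i) implies (ii).

\emph{Step (1): (iii) implies (i).} The function $\ell_K$ is subadditive, and $\E\ell_K(X-\rho(X))\le0$ by the definition of $K$. Hence $\E\ell_K(X-t)\le\ell_K(\rho(X)-t)$, so $\ell_K(\cdot-t)$ is a certificate for each $t$. Taking $t=R$ in \eqref{eq:cert} gives
\begin{equation}\label{eq:gl}
\E\ell_K(Z-R)\le0,
\end{equation}
that is, $e_K(Z)\le R$.

\emph{Step (2): (ii) implies (iii).} By translation invariance, it suffices to show that $e_K(Z)<0$ implies $\sigma(Z)\le0$. We may assume $\E Z_+>0$, so that $K<\E Z_-/\E Z_+$. By the definition of $K$ and by scaling, there is an $X$ with
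\[
\rho(X)\le0,\qquad\E X_+>\E Z_+,\qquad\E X_-<\E Z_-.
\]
Toss a coin with success probability $\delta$. On success output $X/\delta$ at the second stage, and on failure output $0$. This tree has nested risk at most $0$, so its leaf value $Y$ satisfies $\sigma(Y)\le0$. As $\delta\to0$,
\[
\E(Y-t)_+=(1-\delta)t_-+\E(X-\delta t)_+\ \longrightarrow\ t_-+\E X_+
\]
uniformly for $t\in[\min Z,\max Z]$, whereas $\E(Z-t)_+\le t_-+\E Z_+$. So for small $\delta$ we have $\E(Z-t)_+\le\E(Y-t)_+$ on this interval. The inequality is trivial above the interval, and below it follows from $\E Z<\E X=\E Y$. By \eqref{eq:icx}, $\sigma(Z)\le\sigma(Y)\le0$.
\end{proof}

\begin{corollary}[Choice of the one-step measure]\label{cor:design}
The following statements hold.
\begin{enumerate}
\item[(a)] $\rho$ enforces itself if and only if $\rho=e_K$ for some $K\in[1,\infty]$.
\item[(b)] No $\rho\ne\max$ enforces $\cvar_\beta$ for any $\beta\in(0,1)$.
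\item[(c)] Given a convex risk measure $\sigma$, let $K$ be the least element of $[1,\infty]$ with $\sigma\le e_K$. Then $e_K$ enforces $\sigma$. Among the coherent measures that do so, it gives the lowest optimal cost $V(r)$ in every instance and at every threshold.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:exp}, since $e_{K(\rho)}\le\rho$ and $K(e_K)=K$. For (b), a Bernoulli variable with mean $\beta$ has $\cvar_\beta=1$ and $e_K<1$ for finite $K$. For (c), $e_K$ enforces $\sigma$ by the theorem. Any $\rho$ that enforces $\sigma$ has $K(\rho)\ge K$, hence $\rho\ge e_K$. This inequality is preserved by composition, so $e_K$ has the larger feasible set.
\end{proof}

\section{An Explicit Solution for Mean--CVaR Constraints}\label{sec:cvar}
The envelope is not convex in general, so it carries more information than $K(\rho)$. In this section we compute it for the measures \eqref{eq:ab}. We first describe their certificates, then solve the cases $b=0$ and $a=0$, and finally reduce the general case to these two.

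\subsection{Certificates}
Write $\ell[u,v]=(\ell(v)-\ell(u))/(v-u)$ for the slope of a chord.

\begin{lemma}[Certificates for $\rho_{a,b}$]\label{lem:ab}
A nondecreasing $\ell:I\to\reals$ is a certificate for $\rho_{a,b}$ if and only if, for all $u<x<v$ in $I$ and $\tau=(x-u)/(v-u)$,
\begin{equation}\label{eq:arc}
\ell(x)\ge(1-w)\ell(u)+w\ell(v)\qquad\text{for } w=1-(1-\tau)^a\text{ and for }w=\tau^{1/b},
\end{equation}
where $\tau^{1/0}=0$. If $\ell$ is absolutely continuous, it suffices that for almost every $t$
\begin{equation}\label{eq:diff}
a\,\ell[t,v]\le\ell'(t)\ \text{ for all }v>t,\qquad b\,\ell'(t)\le\ell[u,t]\ \text{ for all }u<t.
\end{equation}
\end{lemma}
\begin{proof}
For $0<p<1$, the law $(1-p)\Delta_u+p\Delta_v$ has risk $u+g(p)(v-u)$, where $g(p)=\min\{p/a,\,1-b(1-p)\}$.

Let $\ell$ be a certificate. If $a>0$, the choice $p=a\tau$ gives $\ell(v)-\ell(x)\le(1-a\tau)(\ell(v)-\ell(u))$. Keep $v$ fixed and chain these inequalities along a partition of $[u,x]$. As the mesh tends to zero, the product of the factors tends to $(1-\tau)^a$. If $b>0$ and $\tau$ is close to $1$, the choice $p=1-(1-\tau)/b$ gives $\ell(x)-\ell(u)\ge p(\ell(v)-\ell(u))$. Chaining along a partition of $[x,v]$ with $u$ fixed gives the factor $\tau^{1/b}$ in the limit. The inequalities for $a=0$ or $b=0$ only express monotonicity.

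Conversely, assume \eqref{eq:arc}. Given $X$, fix a minimizer $t$ in \eqref{eq:ab}. For this $t$ the expression in braces is affine in the law. The laws on the support of $X$ at which it equals $\rho_{a,b}(X)$ form a polytope containing the law of $X$. Each vertex has at most two atoms and risk at most $\rho_{a,b}(X)$. It is therefore enough to check two-point laws. Put $\tau=g(p)$. If $\tau=1$ there is nothing to prove. Otherwise, Bernoulli's inequality gives either $p=a\tau\le1-(1-\tau)^a$ or $p=1-(1-\tau)/b\le\tau^{1/b}$, and \eqref{eq:arc} applies.

Finally, \eqref{eq:diff} makes $(\ell(v)-\ell(t))(v-t)^{-a}$ and, for $b>0$, $(\ell(t)-\ell(u))(t-u)^{-1/b}$ nonincreasing in $t$. This gives \eqref{eq:arc}.
\end{proof}

For CVaR, condition \eqref{eq:diff} says that $\ell'$ is a one-sided $A_1$ weight in the sense of Sawyer \cite{sawyer}, with constant at most $1/a$.

\subsection{The pooling recursion}
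\begin{definition}[Pooled value]\label{def:pool}
Let $\kappa>0$, and let $Y$ have atoms $v_1<\dots<v_n$. Start a \emph{pool} with value $z=v_1$ and mass $G=\Prob(Y=v_1)$. While some mass remains outside the pool, let $x$ and $y$ be the smallest and largest points that carry such mass, let $m$ be the remaining mass at $y$, and set
\begin{equation}\label{eq:pool}
z'=\min\Bigl\{x,\ y-(y-z)\Bigl(\frac{G}{G+m}\Bigr)^{1/\kappa}\Bigr\},\qquad G'=G\Bigl(\frac{y-z}{y-z'}\Bigr)^{\kappa}.
\end{equation}
Move mass $G'-G$ from $y$ into the pool. If $z'=x$, also move all the mass at $x$ into the pool. Replace $z$ by $z'$ and $G$ by the new mass of the pool. The final value of $z$ is denoted by $\Phi_\kappa(Y)$.
\end{definition}

In words, the pool starts at the best outcome and takes in mass from the worst remaining one, keeping $G(y-z)^\kappa$ constant. It absorbs every outcome that its rising value meets. Each round has $z<z'<y$ and empties an atom, so there are at most $n-1$ rounds.

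\begin{theorem}[Envelope of CVaR and of mean--worst case]\label{thm:pure}
Let $a,b\in(0,1)$, let $Z$ take finitely many values, and let $L=\max Z-\min Z$. For every $N\ge1$,
\begin{alignat*}{2}
\Phi_a(Z)&\le\rho^{(N)}(Z)\le\Phi_a(Z)+\frac LN&\qquad&\text{if }\rho=\rho_{a,0}=\cvar_a,\\
-\Phi_{1/b}(-Z)&\le\rho^{(N)}(Z)\le-\Phi_{1/b}(-Z)+\frac L{bN}&&\text{if }\rho=\rho_{0,b}.
\end{alignat*}
In particular, the two envelopes are $\Phi_a(Z)$ and $-\Phi_{1/b}(-Z)$.
\end{theorem}
\begin{proof}
Assume that $Z$ is not constant. Put $(Y,\kappa)=(Z,a)$ in the first case and $(Y,\kappa)=(-Z,1/b)$ in the second. Let $v_1<\dots<v_n$ be the atoms of $Y$, and let $r=\Phi_\kappa(Y)$. From the recursion we extract a coupling, which then gives both a tree and a matching certificate.

\emph{Step (1): the coupling.} Suppose there are $q$ rounds. Let the pool values be $v_1=z_0<\dots<z_q=r$, and let $v_n=y_1\ge\dots\ge y_q>r$ be the successive values of $y$. For $t\in[z_{j-1},z_j)$ put
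\[
y(t)=y_j,\qquad G(t)=G_{j-1}\Bigl(\frac{y_j-z_{j-1}}{y_j-t}\Bigr)^\kappa,
\]
where $G_{j-1}$ is the pool mass at the start of round $j$. Put $G(r)=1$. Inside each round, $G'(t)=\kappa G(t)/(y(t)-t)$.

Let $T$ be the pool value at which an outcome joins the pool. Precisely, $T=Y$ on $\{Y\le r\}$, while on $\{Y>r\}$ the variable $T$ has sub-probability density $\kappa G(t)/(y(t)-t)$ and $Y=y(T)$. By construction $Y$ has the prescribed law and $\Prob(T\le t)=G(t)$. Moreover $Y\ge T$, and for bounded measurable $\chi$,
\begin{equation}\label{eq:key}
\E[(Y-T)\chi(T)]=\kappa\int_{v_1}^r\chi(t)G(t)\,dt.
\end{equation}

\emph{Step (2): the tree.} Let $h=(r-v_1)/N$ and $t_k=r-kh$. Stage $k\in\{1,\dots,N\}$ reveals whether $E_k=\{t_k<T\le t_{k-1}\}$ occurs and, if so, reveals $Y$. If none of these events occurs, then $Y=v_1$. Thus the tree has depth $N$, and before depth $N$ its only unresolved nodes are the events $\{T\le t_k\}$.

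In the first case, let $H_k$ be the nested risk at the node $\{T\le t_k\}$. We claim that $H_k\le t_k+h$. This holds for $k=N$. Assume it for $k$, so that $H_k\le t_{k-1}$, and use $t=t_{k-1}$ in \eqref{eq:ab}. Only $E_k$ contributes to the positive part, and there $(Y-t_{k-1})_+\le Y-T$. By \eqref{eq:key},
\[
H_{k-1}\le t_{k-1}+\frac{1}{G(t_{k-1})}\int_{t_k}^{t_{k-1}}G(t)\,dt\le t_{k-1}+h.
\]
Hence $H_0\le r+h$.

In the second case, let $H_k$ be \emph{minus} the nested risk of $Z$ at the same node. It is obtained from the leaf values $Y$ by composing $X\mapsto b\,\E X+(1-b)\min X$. This functional is at least $t+b\,\E(X-t)$ whenever $t\le\min X$. We claim that $H_k\ge t_k-\kappa h$, which holds for $k=N$. Assume it for $k$ and take $t=t_k-\kappa h$. On $E_k$ we have $Y-t\ge(Y-T)+\kappa h$. By \eqref{eq:key} and $b\kappa=1$,
\[
H_{k-1}\ge t_k-\kappa h+\frac{\int_{t_k}^{t_{k-1}}G(t)\,dt+h\,(G(t_{k-1})-G(t_k))}{G(t_{k-1})}\ge t_{k-1}-\kappa h.
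\]
So the nested risk of $Z$ is at most $-r+h/b$. Since $h\le L/N$, both upper bounds follow.

\emph{Step (3): the certificate.} For $t\in[v_1,r]$ let
\[
s(t)=\exp\Bigl(-\int_t^r\frac{1-\kappa}{y(u)-u}\,du\Bigr).
\]
Put $y_{q+1}=r$. Let $\ell$ be a continuous function on $[v_1,v_n]$ with derivative $\kappa s$ on $(v_1,r)$ and constant slope $s(z_j)$ on $[y_{j+1},y_j]$ for $1\le j\le q$. It is Lipschitz and strictly increasing. We have
\begin{equation}\label{eq:tangent}
\ell(y_j)-\ell(t)=s(t)(y_j-t)\qquad\text{for }t\in[z_{j-1},z_j].
\end{equation}
Indeed, both sides have derivative $-\kappa s(t)$, and they agree at $t=r$ for $j=q$. Passing from $j+1$ to $j$ at $t=z_j$ adds $s(z_j)(y_j-y_{j+1})$ to both.

Suppose $\kappa<1$. Then $s$ increases, so $\ell$ is convex on $[v_1,r]$ and concave on $[r,v_n]$. Let $t\in(z_{j-1},z_j)$, and consider the line of slope $s(t)$ through $(t,\ell(t))$. By \eqref{eq:tangent} it meets the graph at $y_j$. The slopes of $\ell$ are at least $s(t)$ on $[r,y_j]$ and at most $s(t)$ on $[y_j,v_n]$. So the line lies above $\ell$ on $[r,v_n]$, and by convexity also on $[t,r]$. Hence
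\begin{equation}\label{eq:onesided}
\kappa\,\ell[t,v]\le\ell'(t)\qquad\text{for all }v>t.
\end{equation}
For almost every $t>r$ the same inequality follows from concavity. By Lemma~\ref{lem:ab}, $\ell$ is a certificate for $\rho_{a,0}$.

If $\kappa>1$, then $s$ decreases, convexity and concavity are exchanged, and the line lies below $\ell$. So \eqref{eq:onesided} holds with the inequality reversed. This is the second condition in \eqref{eq:diff} for the function $x\mapsto-\ell(-x)$, which is therefore a certificate for $\rho_{0,b}$.

In both cases, \eqref{eq:tangent}, \eqref{eq:key} and Fubini's theorem give
\[
\E\ell(Y)-\E\ell(T)=\E[(Y-T)s(T)]=\int_{v_1}^r\ell'(t)G(t)\,dt=\ell(r)-\E\ell(T).
\]
Thus $\E\ell(Y)=\ell(r)$. Since $\ell$ is strictly increasing, \eqref{eq:cert} shows that every tree for $Z$ has nested risk at least $r$ in the first case and at least $-r$ in the second.
\end{proof}

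\subsection{General mean--CVaR measures}
In the first tree of the preceding proof, the bound on the risk-to-go drifts down until the outcome is revealed. In the second it drifts up. Under a general mean--CVaR measure both mechanisms are available, and a tree could alternate between them many times. The next theorem shows that alternation does not lower the infimum: one initial draw can select the mechanism.

\begin{theorem}[Envelope of mean--CVaR]\label{thm:mix}
Let $\rho=\rho_{a,b}$ with $a,b\in(0,1)$, and let $Z$ take finitely many values. Then
\begin{equation}\label{eq:mix}
\env(Z)=\inf\ \max\bigl\{\Phi_a(Z_1),\ -\Phi_{1/b}(-Z_2)\bigr\},
\end{equation}
where the infimum is over all ways of writing the law of $Z$ as a mixture of the laws of two variables $Z_1$ and $Z_2$, and a component of weight zero is omitted. Moreover, $\rho^{(N+1)}(Z)\le\env(Z)+(\max Z-\min Z)/(bN)$ for all $N\ge1$.
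\end{theorem}
\begin{proof}
We have $\rho\le\rho_{a,0}$ and $\rho\le\rho_{0,b}$. Select a component at the first stage and then run the corresponding tree of Theorem~\ref{thm:pure}. This shows that $\rho^{(N+1)}(Z)$ exceeds the right side of \eqref{eq:mix} by at most the stated error. It remains to prove ``$\ge$'' in \eqref{eq:mix}.

Let $\mu$ be the law of $Z$, with support $v_1<\dots<v_n$ and $n\ge2$. Let $r\in I$ be the nested risk of some tree for $\mu$. Fix $f_1<\dots<f_n$, call $(v_i,f_i)$ the \emph{data points}, and define
\[
M(x,z)=\max_{j:\,v_j>x}\frac{f_j-z}{v_j-x},\qquad m(x,z)=\min_{i:\,v_i<x}\frac{z-f_i}{x-v_i}.
\]
We construct one curve for each mechanism and show that their maximum is a certificate for $\rho$.

\emph{Step (1): two curves.} The graph of $\varphi$ starts at $(v_1,f_1)$. From the current point $(x_0,z_0)$, take as target the nearest data point $(v_j,f_j)$ that attains $M(x_0,z_0)$, and follow the arc
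\begin{equation}\label{eq:phi}
\varphi(x)=f_j-(f_j-z_0)\Bigl(\frac{v_j-x}{v_j-x_0}\Bigr)^a.
\end{equation}
The line from $(x,\varphi(x))$ to the target pivots about the target and becomes steeper. Hence data points beyond the target stay below it. If a data point with abscissa strictly between $x$ and $v_j$ comes to lie on the line, make the nearest such point the target and begin a new arc. A data point that is passed without becoming the target lies on or below the curve. Targets only move nearer, so one is reached after finitely many arcs. Restart the construction there, and continue until $(v_n,f_n)$ is reached.

The function $\varphi$ is strictly increasing and absolutely continuous, $\varphi(v_i)\ge f_i$ for all $i$, and $\varphi'=aM(x,\varphi)$ except at finitely many points. Between restarts $M(x,\varphi(x))$ increases. Therefore:
\begin{quote}
$(*)$ The graph consists of convex pieces whose endpoints are data points.
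\end{quote}

Next apply the same construction, with exponent $b$, to the image of the data under the reflection $(x,z)\mapsto(-z,-x)$, and reflect the result back. This reflection inverts slopes, maps increasing convex graphs to increasing convex graphs, and preserves the property of lying above a point. We obtain an increasing, absolutely continuous function $\psi$ on $I$ that satisfies $(*)$, with $\psi(v_i)\ge f_i$ and $\psi'=m(x,\psi)/b$ except at finitely many points. (In the reflected maximum, data points with $v_i\ge x$ can only contribute nonpositive slopes, so they play no role.) Its arcs, traversed leftward from $(v_n,f_n)$, have the form
\begin{equation}\label{eq:psi}
\psi(x)=f_i+(z_0-f_i)\Bigl(\frac{x-v_i}{x_0-v_i}\Bigr)^{1/b}.
\end{equation}

Let $U^1_f$ and $U^2_f$ be the functions \eqref{eq:U} for $\rho_{a,0}$ and $\rho_{0,b}$. They are certificates for these measures and lie above the data. Applying \eqref{eq:arc} to the arcs \eqref{eq:phi} and \eqref{eq:psi}, in the order in which they were constructed, gives
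\begin{equation}\label{eq:below}
\varphi\le U^1_f,\qquad\psi\le U^2_f.
\end{equation}

\emph{Step (2): $\ell=\max(\varphi,\psi)$ is a certificate for $\rho$.} Fix $t\in(v_1,v_n)$ and abbreviate $M=M(t,\ell(t))$ and $m=m(t,\ell(t))$. The line of slope $M$ through $(t,\ell(t))$ lies above both curves at $t$ and above all data points to the right of $t$. By $(*)$ it lies above both curves on $[t,v_n]$. Likewise, the line of slope $m$ lies above both curves on $[v_1,t]$. Hence
\begin{equation}\label{eq:chords}
\ell[t,v]\le M\ \text{ for }v>t,\qquad\ell[u,t]\ge m\ \text{ for }u<t.
\end{equation}

We claim that $aM\le m/b$. Let $v_i<t<v_j$, and put $\tau=(t-v_i)/(v_j-v_i)$ and $S=(f_j-f_i)/(v_j-v_i)$. By the differential equations of Step (1), both $(f_j-\varphi(x))(v_j-x)^{-a}$ and $(\psi(x)-f_i)(x-v_i)^{-1/b}$ are nonincreasing on $(v_i,v_j)$. Since $\varphi(v_i)\ge f_i$ and $\psi(v_j)\ge f_j$,
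\begin{align*}
\ell(t)-f_i&\ge\varphi(t)-f_i\ge(f_j-f_i)\bigl(1-(1-\tau)^a\bigr)\ge aS\,(t-v_i),\\
f_j-\ell(t)&\le f_j-\psi(t)\le(f_j-f_i)\bigl(1-\tau^{1/b}\bigr)\le S\,(v_j-t)/b.
\end{align*}
Consequently,
\[
a\,\frac{f_j-\ell(t)}{v_j-t}\le\frac{aS}{b}\le\frac1b\cdot\frac{\ell(t)-f_i}{t-v_i}.
\]
Maximizing over $j$ and minimizing over $i$ proves the claim.

At almost every $t$, either $\ell(t)=\varphi(t)$ and $\ell'(t)=aM$, or $\ell(t)=\psi(t)$ and $\ell'(t)=m/b$. In both cases the claim gives $aM\le\ell'(t)\le m/b$. Together with \eqref{eq:chords}, this is \eqref{eq:diff}.

\emph{Step (3): decomposition of the law.} Let $C=C_r(\rho_{a,0})\cup C_r(\rho_{0,b})$. By \eqref{eq:cert} and \eqref{eq:below},
\[
\langle f,\mu\rangle\le\E\ell(Z)\le\ell(r)\le\sup_{\nu\in C}\langle f,\nu\rangle.
\]
The inequality between the outer terms extends to nondecreasing $f$ by continuity. It then extends to every $f\in\reals^n$: replacing $f_i$ by $\max_{j\le i}f_j$ does not decrease the left side, and by Lemma~\ref{lem:C}(b) it does not change the right side. So $\mu$ is in the closed convex hull of $C$. By Lemma~\ref{lem:C}(a), it is a limit of mixtures $\theta\nu_1+(1-\theta)\nu_2$ with $\nu_1\in C_r(\rho_{a,0})$ and $\nu_2\in C_r(\rho_{0,b})$.

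Fix $\varepsilon>0$, and choose $\delta$ so that Lemma~\ref{lem:C}(c) holds for both measures. By part (d), some such mixture satisfies $\mu\preceq\theta\nu_1^\delta+(1-\theta)\nu_2^\delta$. Apply the corresponding downward kernel to each component. This gives $\mu=\theta\mu_1+(1-\theta)\mu_2$ with $\mu_1\in C_{r+\varepsilon}(\rho_{a,0})$ and $\mu_2\in C_{r+\varepsilon}(\rho_{0,b})$. By Theorem~\ref{thm:pure}, the right side of \eqref{eq:mix} is at most $r+\varepsilon$. Since the tree and $\varepsilon$ were arbitrary, the theorem follows.
\end{proof}

\section{Discussion}\label{sec:dis}
In this section we specialize the results to nonnegative costs, comment on their evaluation, and examine a failure model. By monotonicity, all guarantees remain valid when the one-step measure varies with the stage and state, provided it is everywhere at least $\rho$.

\subsection{Bounds for nonnegative costs}
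\begin{corollary}[Horizon-independent bounds]\label{cor:bounds}
Let a policy have total cost $D\ge0$ and nested risk $R$.
\begin{enumerate}
\item[(a)] For $\beta\in(0,1)$,
\[
\cvar_\beta(D)\le\Bigl(1+\frac{1-\beta}{\beta K(\rho)}\Bigr)R.
\]
For $\rho=\cvar_\alpha$ the factor is $1-\alpha+\alpha/\beta$, and it is optimal already for two stages. For $\beta=\alpha$ it equals $2-\alpha$.
\item[(b)] If $\rho=\rho_{a,b}$ with $a>0$, then for $t>R$,
\[
\Prob(D\ge t)\le\max\bigl\{1-(1-R/t)^a,\ (R/t)^{1/b}\bigr\}.
\]
The right side is the supremum over all trees with nonnegative leaves and nested risk at most $R$.
\item[(c)] Let $q\in[1,\infty)$. If $\|X\|_q\le\rho(X)$ for all $X\ge0$, then $\|D\|_q\le R$. Otherwise, there are instances with $R=1$ in which $\|D\|_q$ grows exponentially with the horizon.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $K=K(\rho)$, which we may assume finite, and let $t=(1-1/K)R$. For $x\ge0$ we have $(x-t)_+\le(R+\ell_K(x-R))/K$. By \eqref{eq:gl}, $\E(D-t)_+\le R/K$, and the bound follows from $\cvar_\beta(D)\le t+\E(D-t)_+/\beta$. We show in the next subsection that $K(\cvar_\alpha)=1/\alpha$. For optimality, let the first stage lead with probability $\beta$ to the constant $1$. Otherwise it leads to a lottery that pays $\alpha/\delta$ with probability $\delta<\alpha$ and $0$ otherwise. Both children have risk $1$, and $\cvar_\beta(D)\to1+\alpha(1-\beta)/\beta$ as $\delta\to0$.

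(b) For a Bernoulli variable $Z$ with mean $p\in(0,1)$, the recursion gives $\Phi_a(Z)=1-(1-p)^{1/a}$ and, if $b>0$, $-\Phi_{1/b}(-Z)=p^b$. In any mixture decomposition some component has mean at least $p$. So Theorems~\ref{thm:pure} and \ref{thm:mix} give $\env(Z)=\min\{1-(1-p)^{1/a},p^b\}$. Apply this to $t\one_{\{D\ge t\}}\le D$ and solve for $p$. Two-point laws approach the bound, by the definition of the envelope.

(c) In the first case $x^q$ is a certificate. In the second, take $X\ge0$ with $\|X\|_q>\rho(X)=1$, and let $D$ be the product of $N$ independent copies, revealed one at a time.
\end{proof}

Part (c) applies to the mean-semideviation $\rho(X)=\E X+\lambda\|(X-\E X)_+\|_p$, the running example of \cite{cp}. For $p=2$ and $\lambda<1$, the indicator of a sufficiently rare event has $\|X\|_2>\rho(X)$. Hence a nested constraint of this type gives no horizon-independent bound on the variance of a nonnegative total cost.

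\subsection{Computational issues}
Once the atoms are sorted, $\Phi_\kappa$ takes $O(n)$ arithmetic operations and powers. For instance, let $Z$ be uniform on $\{0,1,2\}$ and let $\rho=\cvar_{1/2}$. The first round ends at $z=1$ with pool mass $(1+\sqrt2)/3$. The second gives $\env(Z)=(15-2\sqrt2)/9\approx1.352$, which lies strictly between $e_2(Z)=5/4$ and $\rho(Z)=5/3$.

In \eqref{eq:mix}, take as variables the $n$ masses assigned to the first component. By Lemma~\ref{lem:C}(a) and Theorem~\ref{thm:pure}, the objective has convex sublevel sets. So \eqref{eq:mix} is a quasiconvex program in $n$ variables, and each evaluation takes two runs of the recursion.

The gain--loss index is explicit for the usual measures. First,
\[
K(\rho_{a,b})=1/\max(a,b).
\]
Indeed, $\ell_K$ satisfies \eqref{eq:diff} when $K\max(a,b)\le1$. Bernoulli variables with mean tending to $0$ or $1$ show that $e_K\le\rho_{a,b}$ fails for larger $K$. Second, with $k=K-1$, the definition of the expectile gives
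\[
e_K(X)=\E X+\max_E\frac{k\,\E[\one_E(X-\E X)]}{1+k\,\Prob(E)},
\]
where $E$ ranges over events. H\"older's inequality, which is tight at $X=\one_E$, shows that $e_K$ lies below the mean-semideviation if and only if $kt^{1-1/p}\le\lambda(1+kt)$ for all $t\in(0,1)$. For $p=1$ this gives $K(\rho)=1+\lambda$. For $p=2$ it gives $K(\rho)=1/(1-\lambda)$ if $\lambda\le1/2$, and $K(\rho)=1+4\lambda^2$ if $1/2\le\lambda\le1$.

\subsection{System failure example}
Consider a system with a working state and an absorbing failed state. It fails with probability $\eta\le\alpha$ at each stage, and the total cost is $1$ if it has failed by stage $N$ and $0$ otherwise. With $\rho=\cvar_\alpha$,
\[
R=1-(1-\eta/\alpha)^N,\qquad\Prob(D=1)=1-(1-\eta)^N.
\]
Hold $R$ fixed and let $N\to\infty$. The failure probability tends to $1-(1-R)^\alpha$, which is the bound of Corollary~\ref{cor:bounds}(b). Thus a constant small hazard is asymptotically the worst case among all models. For $\alpha=0.05$ and threshold $0.5$, the static constraint limits the failure probability to $2.5\%$, while the exact limit under the nested constraint is about $3.41\%$.

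\section{Conclusions}\label{sec:conc}
We have characterized the model-independent guarantees that a nested law-invariant coherent constraint gives about the total cost in finite decision processes. The convex guarantees reduce to one expectile bound. For mean--CVaR constraints, the full guarantee is given by the pooling recursion and at most one split of the distribution. Several questions remain. First, for other measures, including the mean-semideviation, we have the dual representation and the convex guarantees but no explicit envelope. Second, for general distributions we determine the mean--CVaR infimum at a fixed horizon only up to $O(1/N)$. Third, it would be useful to know how much the guarantees improve within structured classes of models, such as those with stagewise independent costs.

\end{document}
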